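# Ambiguity Sets the Sample Complexity of Probabilistic Circuits in Reverse KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic probabilistic circuit (PC) with known structure and $S$ parameters can be learned to reverse Kullback-Leibler (KL) divergence $\epsilon$ from $O(S/\epsilon)$ samples. Determinism gives each assignment at most one induced tree. We ask what happens when each assignment may have $k$ of them, and show that $k$ becomes the exponent of the sample complexity. Unless $\epsilon$ is extremely small, the worst-case sample complexity is $\Theta(S^k/\epsilon)$ for every fixed $k\ge3$, the same up to logarithmic factors for $k=2$, and $2^{\Theta(S)}/\epsilon$ when $k$ is unrestricted. The estimator that attains these rates is not a small circuit, and we prove that it cannot be. For a mixture of just two deterministic PCs, every learner that uses polynomially many samples must sometimes output a distribution whose smallest PC, of any structure, has size $2^{\Omega(S^{1/4})}$. This also holds for structured circuits with negative or complex weights. Lastly, for mixtures of $k$ product distributions on $n$ bits, requiring the output to be such a mixture raises the cost from $\tilde O(n^k/\epsilon)$ to $\tilde\Theta((n/\epsilon)^k)$.

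## 1 Introduction

Probabilistic circuits obtain tractable inference from structural constraints, and much of their theory measures what each constraint costs in circuit size (Choi, Vergari, and Van den Broeck 2020). Determinism can cost an exponential factor, for exact representation (Bova et al. 2016) and for approximation (de Colnet and Mengel 2020; Leland and Choi 2025). Less is known about what determinism buys in samples.

Aden-Ali and Ashtiani (2020) showed that tree-shaped sum-product networks are learnable in total variation from a number of samples nearly linear in their size. Leland and Choi (2026) treat general known structures. For Hellinger distance and total variation, they show that dropping determinism has at most a polynomial cost. For deterministic PCs they prove a stronger guarantee, building on Agrawal (2020): the maximum likelihood estimator (MLE) reaches reverse KL divergence $\epsilon$ from $O((S+\log(1/\delta))/\epsilon)$ samples. In particular, the learned model generates no assignment that is impossible under the target. They obtain no such bound without determinism, and point to the lack of a tournament for this divergence.

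We study how the guarantee degrades as determinism is relaxed. Borrowing a term from automata theory, we call the largest number of induced trees of an assignment the *ambiguity* of a structure. We first prove that ambiguity $k$ can require $(S/6k)^k/(32\epsilon)$ samples (Theorem 1, Section 3). Hence no tournament, or any other method, learns general PCs in reverse KL from polynomially many samples. Next, we show that a truncated MLE attains the exponent $k$ on every structure of ambiguity $k$ (Theorem 2, Section 4). We then restrict the output. Already at ambiguity two, polynomially many samples and a polynomial-size output circuit are incompatible (Theorem 3, Section 5). For mixtures of product distributions they are compatible, but keeping the structure slows the rate of convergence (Theorem 4, Section 5).

The table gives worst-case bounds for fixed $k$, small constant $\delta$, and small $\epsilon\ge2^{-\sqrt S}$.

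| Known structure | Output | Samples |
|---|---|---|
| deterministic (Leland and Choi 2026) | same structure | $\Theta(S/\epsilon)$ |
| ambiguity $2$ | arbitrary | $\tilde\Theta(S^2/\epsilon)$ |
| ambiguity $k\ge3$ | arbitrary | $\Theta(S^k/\epsilon)$ |
| unrestricted | arbitrary | $2^{\Theta(S)}/\epsilon$ |
| ambiguity $2$ | any polynomial-size PC | $2^{\Omega(S^{1/4})}$ |
| mixture of $k\ge2$ products | same structure | $\tilde\Theta((n/\epsilon)^k)$ |

Finite reverse KL requires learning the support with one-sided error, and we use ideas from that literature. Our truncation is the closure algorithm (Natarajan 1987; Helmbold, Sloan, and Warmuth 1990). Its analysis extends the observation that a $k$-term DNF can be learned as a $k$-CNF (Pitt and Valiant 1988). Separations between proper and improper learning are known for positive-only classification (Ben-David et al. 2026) and for agnostic generative modeling with an invalidity oracle (Hanneke et al. 2018). Theorem 3 differs in two ways: the data distribution is itself a small PC, and the lower bound excludes small circuits of every structure, not only members of the target class.

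## 2 Preliminaries

### 2.1 Sample Complexity

Logarithms are natural, and $\tilde O,\tilde\Theta$ hide logarithmic factors. For a target $P$ and an estimate $Q$, we write
$$D_{\mathsf{KL}}(Q\Vert P)=\sum_x Q(x)\log\frac{Q(x)}{P(x)},\qquad h^2(Q,P)=\sum_x\Big(\sqrt{Q(x)}-\sqrt{P(x)}\Big)^2 .$$
An *$(\epsilon,\delta)$-learner* for a class $\mathcal C$ receives $M$ independent samples from any $P\in\mathcal C$. With probability at least $1-\delta$, it returns $\hat P$ with $D_{\mathsf{KL}}(\hat P\Vert P)\le\epsilon$. It may be randomized, and its running time is unrestricted. It is *proper* if always $\hat P\in\mathcal C$.

### 2.2 Probabilistic Circuits

**Definition 1 (Probabilistic circuits).** A *structure* $\mathcal G$ is a rooted DAG of sum nodes, product nodes and leaves. Each leaf is the indicator of one value of a Boolean variable, and the *scope* of a node is the set of variables below it. The children of a sum node have equal scopes (*smoothness*), and those of a product node have disjoint scopes (*decomposability*). A *PC* gives the edges of each sum node weights $\theta_e\ge0$ that total one. We write $\mathcal C_{\mathcal G}$ for the set of resulting distributions.

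From here on, an *edge* is an edge out of a sum node. The *size* $S\ge1$ is the number of edges.

An *induced tree* is obtained from the root by keeping one child of each sum node reached and all children of each product node reached. It contains exactly one leaf per variable, so it determines an assignment. If $\mathcal T(x)$ is the set of trees that determine $x$, then
$$P(x)=\sum_{T\in\mathcal T(x)}\ \prod_{e\in T}\theta_e .$$
One samples from $P$ by growing a tree from the root, and this tree contains a given edge $e$ with probability at most $\theta_e$. Let $D\le S$ be the largest number of edges in an induced tree.

**Definition 2 (Ambiguity).** The *ambiguity* of $\mathcal G$ is $\max_x|\mathcal T(x)|$.

A *deterministic* structure, in which the children of every sum node have disjoint supports, has ambiguity one. A mixture of $k$ deterministic structures has ambiguity at most $k$.

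## 3 Lower Bounds for Ambiguous PCs

We begin with the number of samples that every learner needs, whatever it outputs.

**Theorem 1 (Lower Bound).** *Let $k\ge2$ and $S\ge8k$, and put $m=\lfloor (S-k-2)/(3k)\rfloor\ge2$. There is a structure $\mathcal G$ of size at most $S$ and ambiguity at most $k$ such that, for $0<\epsilon\le1/8$, every $(\epsilon,1/3)$-learner for $\mathcal C_{\mathcal G}$ requires*
$$M\ \ge\ \frac{m^k}{32\epsilon}\ \ge\ \frac1{32\epsilon}\Big(\frac S{6k}\Big)^k .$$

All of our lower bounds remove a small *hole* from a reference distribution. The samples do not reveal which hole was removed, so the learner has to avoid most of the possible holes at once.

**Lemma 1 (Hidden Holes).** *Let $P_0$ be a distribution, and let $(H_i)$ be a finite family of sets with $P_0(H_i)\le q<1$. Suppose that each $P_i=P_0(\,\cdot\mid H_i^c)$ lies in $\mathcal C$. Say that $Q$ fits $i$ if $D_{\mathsf{KL}}(Q\Vert P_i)\le\epsilon$.*

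1. *If $Q$ fits $i$, then $Q(H_i)=0$ and $P_0(\operatorname{supp}Q)\ge e^{-\epsilon}(1-q)\ge1-\epsilon-q$.*
2. *If every possible output of an $(\epsilon,\delta)$-learner for $\mathcal C$ fits at most an $\alpha$ fraction of the indices, then $M\ge(1-\delta-\alpha)/q$.*

*Proof.* Finite divergence forces $Q(H_i)=0$. Jensen's inequality gives $D_{\mathsf{KL}}(Q\Vert P_i)\ge-\log P_i(\operatorname{supp}Q)$, and $P_0\ge(1-q)P_i$ pointwise. This proves (1).

The laws of $M$ samples from $P_0$ and from $P_i$ are within $Mq$ in total variation. So when the learner is run on $P_0$, its output fits each $i$ with probability at least $1-\delta-Mq$. Averaging over $i$ gives $1-\delta-Mq\le\alpha$. ∎

*Proof of Theorem 1.* Let $Y_1,\dots,Y_k$ take values in $[m]$, each encoded in its own block of bits. The indicator of $Y_i=v$ is a product of leaves and has no parameters. For each $i$, let $A_i,B_i,C_i$ be sum nodes over these $m$ indicators. Let $\sigma$ be a sum node over the $k$ products
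$$\pi_j=A_1\cdots A_{j-1}\,B_j\,C_{j+1}\cdots C_k .$$
With one more bit $Z$, the root is a sum of $\mathbb I[Z=1]\cdot\sigma$ and the indicator of one fixed assignment $x_0$ with $Z=0$. Unused nodes are discarded. The size is at most $3km+k+2\le S$. Each $\pi_j$ is deterministic, so the ambiguity is at most $k$.

Fix $a\in[m]^k$. Make $A_i$ the point mass at $a_i$, make $B_i$ uniform on $[m]\setminus\{a_i\}$, and make $C_i$ uniform on $[m]$. Then $\pi_j$ is uniform on the strings that first differ from $a$ at position $j$. With weights proportional to $(m-1)m^{k-j}$, the node $\sigma$ is uniform on $[m]^k\setminus\{a\}$.

Let $P_0$ put mass $1-8\epsilon$ on $x_0$ and mass $q=8\epsilon/m^k$ on each point $(Z,Y)=(1,a)$. Take these $m^k$ points as the holes. By the previous paragraph, removing any one of them gives a member of $\mathcal C_{\mathcal G}$.

By Lemma 1(1), a distribution that fits some index vanishes on at most $1+\epsilon/q=1+m^k/8$ holes, and it can fit only those. Since $m^k\ge4$, Lemma 1(2) applies with $\alpha=3/8$ and gives
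$$M\ge\frac{7}{24q}\ge\frac{m^k}{32\epsilon}.$$
Finally, $S-k-2\ge3S/4$, and $\lfloor y\rfloor\ge2y/3$ for $y\ge2$. Hence $m\ge S/(6k)$. ∎

Taking $k=\lfloor S/8\rfloor$ shows that general PCs of known structure need $2^{\Omega(S)}/\epsilon$ samples. Each hard instance becomes deterministic once its zero-weight edges are deleted, so the same bound holds for *deterministic PCs of unknown structure*. For $m=2$, the node $\sigma$ is a time-inhomogeneous hidden Markov model with states $A,B,C$. Three-state models of this kind therefore need a number of samples exponential in the sequence length.

## 4 Matching Upper Bounds

We next show that holes of this kind account for the exponent. The bound depends on the number of ways in which zero weights can remove an assignment from the support.

**Definition 3 (Cuts and closure).** A set $F$ of edges *cuts* $x$ if every tree in $\mathcal T(x)$ contains an edge of $F$. Let $K_F$ be the set of assignments cut by $F$. Let $N$ be the number of sets that are an inclusion-minimal cut of some assignment. The *closure* of a sample is
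$$\Gamma=\{x:\text{ every set that cuts }x\text{ also cuts some sample point}\}.$$

A cut remains a cut if we keep just one of its edges from each tree. For ambiguity $k\le S$, minimal cuts therefore have at most $k$ edges, and $N\le\sum_{i\le k}\binom Si\le(eS/k)^k$.

Our estimator computes an MLE $Q\in\mathcal C_{\mathcal G}$ and returns
$$\hat P=Q(\,\cdot\mid\Gamma).$$
This is well defined because the sample points lie in $\Gamma$ and have positive mass under $Q$. For a deterministic structure $Q(\Gamma)=1$, and we recover the estimator of Leland and Choi (2026).

**Theorem 2 (Upper Bound).** *Let $\mathcal G$ be any structure, let $\epsilon\in(0,1]$ and $\delta\in(0,1/3]$, and put $\ell=\log(3SM/\delta)$. The estimator above is an $(\epsilon,\delta)$-learner for $\mathcal C_{\mathcal G}$ whenever*
$$M\ge\frac{16N+432\,SD\ell^2}{\epsilon}.$$
*In particular, for ambiguity $k\le S$ it suffices to take*
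$$M=O\!\left(\frac{(eS/k)^k+S^2\log^2(S/(\epsilon\delta))}{\epsilon}\right).$$

The proof has three steps. The MLE is close to $P$ in Hellinger distance. The closure carries almost all of the mass, and $P$ is bounded below at each of its points. Together, these facts give a reverse KL bound. The first and third steps adapt standard arguments (Wong and Shen 1995; Birgé and Massart 1998), and we prove them in the Appendix. Note that $\ell\ge1$.

**Lemma 2 (Likelihood and Hellinger Distance).** *With probability at least $1-\delta/3$, every $Q\in\mathcal C_{\mathcal G}$ whose likelihood is at least that of $P$ satisfies $h^2(Q,P)\le16S\ell/M$.*

**Lemma 3 (Closure).** *Each of the following holds with probability at least $1-\delta/3$:*

1. *$P(\Gamma^c)\le(N+\ell)/M$.*
2. *$P(x)\ge e^{-D\ell}$ for every $x\in\Gamma$.*

*Proof.* If $F'\subseteq F$, then $K_{F'}\subseteq K_F$. Hence $\Gamma^c$ is the union of those sets $K_F$, with $F$ among the $N$ minimal cuts, that contain no sample point. In particular, $\Gamma^c$ is one of at most $2^N$ fixed sets, and the sample misses it. The sample misses a fixed set of mass above $(N+\ell)/M$ with probability at most $e^{-N-\ell}$. A union bound proves (1).

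For (2), let $L$ be the set of edges whose true weight is below $e^{-\ell}=\delta/(3SM)$. A sample point can be cut by $L$ only if the tree that generated it meets $L$, which has probability at most $Se^{-\ell}$. So with probability at least $1-\delta/3$, the set $L$ cuts no sample point. In that case it cuts no $x\in\Gamma$. Each such $x$ then has a tree that avoids $L$, and this tree alone contributes at least $e^{-D\ell}$ to $P(x)$. ∎

The learner never has to find $L$. This matters because the weights of an ambiguous circuit need not be identifiable.

**Lemma 4 (Truncation).** *Let $P,Q$ be distributions, and let $R$ be a function with $0\le R\le Q$ and total mass $1-\beta\ge1/2$. If $R\le e^\Lambda P$ pointwise, with $\Lambda\ge0$, then*
$$D_{\mathsf{KL}}\Big(\frac R{1-\beta}\,\Big\Vert\,P\Big)\le2(\Lambda+4)\,h^2(Q,P)+8\beta .$$

*Proof of Theorem 2.* With probability at least $1-\delta$, all conclusions of Lemmas 2 and 3 hold. Put $R=Q\cdot\mathbb I_\Gamma$ and $h^2=h^2(Q,P)$. Lemma 3(2) gives $R\le e^{D\ell}P$. Since $Q\le2P+2(\sqrt Q-\sqrt P)^2$,
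$$\beta=Q(\Gamma^c)\le2P(\Gamma^c)+2h^2\le\frac{2(N+\ell)+32S\ell}{M}\le\frac12 .$$
Lemma 4 now gives
$$D_{\mathsf{KL}}(\hat P\Vert P)\le(2D\ell+24)\,h^2+16P(\Gamma^c)\le\frac{16N+432SD\ell^2}{M}\le\epsilon .$$
The condition on $M$ is met by $M=O\big((N+S^2\log^2(SN/(\epsilon\delta)))/\epsilon\big)$. The factor $N$ can be dropped from the logarithm, since either $N\le S^4$ or $S^2\log^2N=O(N)$. ∎

Suppose that $\log(1/(\epsilon\delta))=O(\sqrt S)$. Then Theorems 1 and 2 match up to a constant factor for each fixed $k\ge3$, and up to $2^{O(k)}$ for all $3\le k\le S/8$. For $k=2$, a squared logarithm separates them. Since $N\le2^S$, unrestricted structures have worst-case sample complexity $2^{\Theta(S)}/\epsilon$.

The bound in terms of $N$ can be much better than the bound in terms of $k$. For a product of circuits on disjoint variables, ambiguities multiply, but every minimal cut lies within one factor.

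## 5 Restricting the Output

For fixed $k$, membership in $\Gamma$ can be checked in polynomial time, so the estimate of Theorem 2 can be sampled by rejection. However, it is not given as a PC. We now ask whether a learner can keep its output in circuit form.

### 5.1 Circuits of Arbitrary Structure

We allow two kinds of output. The first is any PC. The second is a *structured signed circuit*. This is a smooth, decomposable circuit with arbitrary complex weights, in which every product node splits its scope as some node of one binary tree on the variables does. The learner may choose this tree. Up to a polynomial change in size, this covers squares and sums of squares of circuits over a common tree (Loconte, Mengel, and Vergari 2025).

We measure an output by its number of product nodes, taken to be binary. A circuit with $S'$ parameters on $n$ variables needs at most $n(S'+1)$ of them, so the bound also applies to the number of parameters.

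**Theorem 3 (Samples Versus Size).** *For every integer $r\ge6$ there is a structure $\mathcal G$ of size $S\le64r^4+2$, which is a mixture of two deterministic structures, with the following property. Let $\epsilon>0$. Suppose an $(\epsilon,1/3)$-learner for $\mathcal C_{\mathcal G}$ always outputs a PC or a structured signed circuit with at most $s$ product nodes. Then*
$$M\ge\frac{2^r}{12r}\qquad\text{or}\qquad s\ge\frac{e^{-\epsilon}}2\Big(\frac65\Big)^{r/4}.$$

Thus $M+s\ge2^{\Omega(S^{1/4})}$, even for $\epsilon$ as large as $r/50$. In particular, parameter learning on $\mathcal G$ needs this many samples. By Theorem 2, $\tilde O(S^2)$ samples reach any constant accuracy when the output is unrestricted.

The proof uses only two holes. Each is easy to avoid, but no small circuit avoids both and keeps a sizable support. As in Sauerhoff (2003), one is defined on the rows of a matrix and the other on its columns. Approximation lower bounds from linear codes (de Colnet and Mengel 2020) concern sets of exponentially small density. Here the allowed set must have density exponentially close to one, since otherwise the samples would reveal the hole.

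**Construction.** Arrange the variables in an $m\times m$ matrix with $m=2r^2$. A *line* is a row or a column. Divide the rows into $2r$ *groups* of $r$ rows each, and do the same for the columns. A group is *even* at $x$ if each of its lines has even parity. Let $H_{\rm row}$ be the event that some row group is even, and define $H_{\rm col}$ likewise. Under the uniform distribution $U$, each has mass at most $q=2r2^{-r}\le3/16$.

The distribution $U(\,\cdot\mid H_{\rm row}^c)$ is a product over the row groups. Each factor is computed by a decision diagram that reads the group row by row. Its four states record the parity of the current row and whether an odd row has been completed. Delete the states with no accepting completion, and weight each edge in proportion to its number of accepting completions. This gives a deterministic PC with at most $8m^2$ edges. Build the same circuit for the columns, and let $\mathcal G$ be a sum node over the two structures. Then $S\le16m^2+2$, and $\mathcal C_{\mathcal G}$ contains both conditioned distributions.

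Call a partition $(Y_1,Y_2,Y_3)$ of the variables *splitting* if there are $r$ groups of the same direction, none of whose lines is contained in a single part. Parts may be empty. A *term* over a partition is a function $f_1(x_{Y_1})f_2(x_{Y_2})f_3(x_{Y_3})$. The next lemma adapts the usual decomposition into balanced products (Martens and Medabalimi 2014; Bova et al. 2016).

**Lemma 5 (Three-Part Decomposition).** *A circuit of either kind with $s$ product nodes is a sum of at most $s$ terms over splitting partitions. For a PC, the terms are nonnegative. For a structured signed circuit, they all use the same partition.*

*Proof.* Call a set $Y$ *large* if more than $r$ row groups have a row inside $Y$ and more than $r$ column groups have a column inside $Y$. The set of all variables is large, singletons are not, and supersets of large sets are large. Two disjoint sets cannot both be large, because every row meets every column.

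In each induced tree, the nodes of large scope therefore form a path from the root. The path ends at a *critical* product node, whose scope is large while the scopes $Y_1,Y_2$ of its children are not. Let $Y_3$ consist of the remaining variables. A tree through a given critical node consists of a tree below each child and an outer part, and these can be chosen independently. So the trees through this node sum to a term over $(Y_1,Y_2,Y_3)$, which is nonnegative for a PC. In a structured circuit, the large nodes of the binary tree on the variables also form a single path, so all critical nodes give the same partition.

It remains to show that the partition is splitting. As $Y_1\cup Y_2$ contains a row and a column, $Y_3$ contains no line. If no part contains a row, any $r$ row groups will do, and likewise for columns. Otherwise some part contains a row and some part contains a column. These two lines meet, so they lie in the same part, say $Y_1$. Then $Y_2$ contains no line. Since $Y_1$ is not large, in one direction at most $r$ groups have a line inside $Y_1$. At least $r$ groups of that direction remain. ∎

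**Lemma 6 (Support Bound).** *Let $f$ be a sum of $s$ complex-valued terms over one splitting partition. If $f$ vanishes on $H_{\rm row}\cup H_{\rm col}$, then*
$$\rho:=U(f\ne0)\le\sqrt2\,s\,(5/6)^{r/4}.$$

*Proof.* Number by $g\in[r]$ the groups that make the partition splitting. They have disjoint variables. Write an assignment to group $g$ as $(a_g,b_g,c_g)$ according to the three parts. Let $\nu_g$ be uniform on the assignments that make $g$ even. Each part omits a variable of every line of $g$, so each of $a_g,b_g,c_g$ is individually uniform under $\nu_g$.

For $I\subseteq[r]$, let $p(I)$ be the probability that $f\neq0$ in the following experiment. For $g\in I$, the pair $(a_g,b_g)$ is drawn from its marginal under $\nu_g$. All other variables are uniform, and all draws are independent. Thus $p(\emptyset)=\rho$.

Choose $I$ to maximize $(3/2)^{|I|}p(I)$, and put $u=|I|$, $W=[r]\setminus I$ and $p=p(I)$. Then
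$$p\ge(2/3)^u\rho,\qquad p(I\cup J)\le(2/3)^{|J|}p\quad\text{for all }J\subseteq W. \tag{1}$$
We extract two random matrices of rank at most $s$ from $f$.

*First matrix.* For each $g\in I$, draw independent triples $(a_g^0,b_g^0,c_g^0)$ and $(a_g^1,b_g^1,c_g^1)$ from $\nu_g$. Draw all other variables once, uniformly. For $z,z'\in\{0,1\}^I$, the $(z,z')$ entry is the value of $f$ with
$$\big(a_g^{z_g},\,b_g^{z_g},\,c_g^{1-z'_g}\big)$$
in each group $g\in I$. Every term is a function of $z$ times a function of $z'$, so the rank is at most $s$.

If $z_g\ne z'_g$, then group $g$ is even and the entry is zero. The matrix is therefore diagonal, and each diagonal entry is nonzero with probability $p$. Taking the expected rank,
$$s\ge2^up\ge(4/3)^u\rho. \tag{2}$$

*Second matrix.* Draw pairs from the $(a_g,b_g)$-marginal of $\nu_g$: one pair for each $g\in I$, and two independent pairs $(a_g^0,b_g^0),(a_g^1,b_g^1)$ for each $g\in W$. Draw all other variables once, uniformly. For $z,z'\in\{0,1\}^W$, the $(z,z')$ entry is the value of $f$ with
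$$\big(a_g^{z_g},\,b_g^{1-z'_g}\big)$$
in each group $g\in W$. The rank is again at most $s$.

This entry is nonzero with probability $p(I\cup\{g:z_g\neq z'_g\})$. So each diagonal entry is nonzero with probability $p$. By (1), the expected number of nonzero entries in a row is at most $(5/3)^{|W|}p$.

Keep each index independently with probability $\lambda=\frac12(3/5)^{|W|}$, and pass to the principal submatrix. Changing one entry changes the rank by at most one. Hence the rank of the submatrix is at least its number of nonzero diagonal entries minus its number of nonzero off-diagonal entries. Taking expectations,
$$s\ge2^{|W|}p\,\big(\lambda-\lambda^2(5/3)^{|W|}\big)=\frac p4\Big(\frac65\Big)^{r-u}\ge\frac\rho4\Big(\frac65\Big)^r\Big(\frac59\Big)^u. \tag{3}$$

Multiply (3) by the cube of (2). Since $(4/3)^3(5/9)=320/243>1$, we get $s^4\ge\frac14\rho^4(6/5)^r$. ∎

*Proof of Theorem 3.* Use Lemma 1 with $P_0=U$ and the holes $H_{\rm row},H_{\rm col}$. If no possible output fits both, then $\alpha=1/2$ and $M\ge1/(6q)=2^r/(12r)$.

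Otherwise some output $Q$ vanishes on both holes and has $U(Q\ne0)\ge\frac{13}{16}e^{-\epsilon}$. Decompose $Q$ by Lemma 5. If $Q$ is a structured signed circuit, apply Lemma 6 to the whole sum. If $Q$ is a PC, each nonnegative term vanishes on both holes, so apply Lemma 6 to each term and add the bounds. In both cases,
$$\tfrac{13}{16}e^{-\epsilon}\le\sqrt2\,s\,(5/6)^{r/4},$$
which gives the stated bound on $s$. ∎

Both targets in this proof are small deterministic PCs, and the learner may be told what they are. The blow-up in size comes entirely from not knowing which of the two produced the data.

### 5.2 Mixtures of Product Distributions

Let $\mathcal M_{k,n}$ be the class of mixtures of $k$ product distributions on $\{0,1\}^n$. Its usual structure has $S=k+2kn$, $D=n+1$ and ambiguity $k$. For fixed $k\ge2$, Theorem 2 learns it from $\tilde O(n^k/\epsilon)$ samples. Here proper learning needs only polynomially many samples, but the exponent $k$ also applies to $1/\epsilon$.

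**Theorem 4 (Proper Learning of Mixtures).** *Fix $k\ge2$, and let $n\ge4k^2$, $0<\epsilon\le1/16$ and $0<\delta\le\frac12(4k)^{-k}$. Every proper $(\epsilon,\delta)$-learner for $\mathcal M_{k,n}$ requires*
$$M\ge\frac12\Big(\frac n{32k\epsilon}\Big)^k,$$
*and there is one with*
$$M=O_k\!\left(\Big(\frac n\epsilon\Big)^k\log\frac n\delta+\frac{n^2}\epsilon\log^2\frac n{\epsilon\delta}\right).$$

The lower bound rests on the fact that a subcube containing many unit vectors also contains their sums, which Hanneke et al. (2018) use for boxes. The upper bound replaces conditioning on $\Gamma$ by pruning light edges.

*Proof. Lower bound.* Let $P_0$ have independent Bernoulli$(p)$ coordinates, with $p=8\epsilon/n$. For each $k$-set $I\subseteq[n]$, let $H_I$ be the event that all coordinates in $I$ equal one. Its mass is $q=p^k\le\epsilon$. Splitting on the first zero in $I$ shows that $P_0(\,\cdot\mid H_I^c)\in\mathcal M_{k,n}$.

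Each unit vector has $P_0$-mass at least $p(1-np)\ge p/2$. By Lemma 1(1), a mixture $Q$ that fits some $I$ vanishes on at most $4\epsilon/p=n/2$ unit vectors. So one of its components of positive weight supports the unit vectors indexed by a set $J$ with $|J|\ge n/(2k)\ge2k$.

The support of this component is a subcube, so it contains every vector supported in $J$. Hence $Q$ fits no $I\subseteq J$. These sets make up at least a fraction $((|J|-k)/n)^k\ge(4k)^{-k}$ of all $k$-sets. Lemma 1(2) gives $M\ge\frac12(4k)^{-k}p^{-k}$.

*Upper bound.* Let $t=\epsilon/(32kn)$. Call a mixture *consistent* if every subcube that fixes at most $k$ variables and has mass above $t^k$ contains a sample point. There are at most $(2n+1)^k$ such subcubes. So $P$ is consistent with probability at least $1-\delta/3$ once
$$M\ge t^{-k}\big(k\log(2n+1)+\log(3/\delta)\big).$$
Assume this, together with the conclusions of Lemma 2 and Lemma 3(2). The total failure probability is at most $\delta$.

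Let $Q(x)=\sum_jw_j\prod_iq_{ji}(x_i)$ maximize the likelihood over the compact set of consistent mixtures. By Lemma 2, $h^2(Q,P)\le16S\ell/M$. Obtain $R\le Q$ by replacing $q_{ji}(b)$ with zero whenever $w_jq_{ji}(b)\le t$. This removes mass $\beta\le2knt=\epsilon/16$. The learner returns $\hat P=R/(1-\beta)$, which lies in $\mathcal M_{k,n}$.

We claim that $\operatorname{supp}R\subseteq\Gamma$. Suppose component $j$ of $R$ is positive at $x$, and let $F$ cut $x$. Choose an edge of $F$ from each of the $k$ trees of $x$. Each chosen edge either selects a component or selects the value of one variable within a component. Fixing these variables as in $x$ gives a subcube of codimension at most $k$, all of whose points are cut by $F$. Its $Q$-mass exceeds $w_j(t/w_j)^k\ge t^k$, so it contains a sample point. This proves the claim.

Consequently $R\le e^{(n+1)\ell}P$, and Lemma 4 gives
$$D_{\mathsf{KL}}(\hat P\Vert P)\le\frac{32\big((n+1)\ell+4\big)S\ell}{M}+\frac\epsilon2 .$$
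This is at most $\epsilon$ for the stated $M$. ∎

## 6 Conclusion

Under reverse KL divergence, determinism is the first level of a hierarchy: each additional induced tree per assignment multiplies the worst-case sample complexity by about $S$. It is also the only level at which polynomially many samples always suffice to produce a small circuit.

Our lower bounds use targets with zero weights, as when a PC encodes hard constraints. Some such feature is necessary. If every true weight is at least $\tau$, Lemmas 2 and 4 show that the plain MLE has divergence $O(S\ell(1+D\log(1/\tau))/M)$.

Several questions remain. We have not removed the logarithmic gap at $k=2$, and we do not know the best exponent in place of $1/4$ in Theorem 3. Our upper bounds use maximum likelihood and make no claim about running time. Finally, $N$ gives an upper bound for each individual structure, and it would be useful to know for which structures it also gives a lower bound.

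## Appendix: Proofs

### A.1 Proof of Lemma 2

Given $Q\in\mathcal C_{\mathcal G}$, round each weight up to a multiple of $1/(SM)$. Let $\bar Q\ge Q$ be the function computed with the rounded weights. At most $(SM+1)^S\le e^{S\ell}$ functions arise in this way.

A sum node with $c$ children now has total weight between $1$ and $1+c/(SM)$. The children of a product node have no common descendants. By induction from the leaves, the total mass of $\bar Q$ is therefore at most the product of these totals over all sum nodes. This product is at most $e^{1/M}\le1+2/M$.

For a fixed $\bar Q$, apply Markov's inequality to the square root of the likelihood ratio:
$$\Pr\Big[\prod_i\bar Q(x_i)\ge\prod_iP(x_i)\Big]\le\Big(\sum_x\sqrt{\bar Q(x)P(x)}\Big)^M\le\Big(1+\frac1M-\frac{h^2(\bar Q,P)}2\Big)^M\le e^{1-Mh^2(\bar Q,P)/2}.$$
By a union bound, the probability that this event occurs for some $\bar Q$ with $h^2(\bar Q,P)>6S\ell/M$ is at most $e^{1-2S\ell}\le e^{-\ell}\le\delta/3$.

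Suppose it does not occur, and let $Q$ have likelihood at least that of $P$. Then so does $\bar Q$, and hence $h^2(\bar Q,P)\le6S\ell/M$. Also $h^2(Q,\bar Q)\le\sum_x(\bar Q(x)-Q(x))\le2/M$. Therefore
$$h^2(Q,P)\le\frac{12S\ell}M+\frac4M\le\frac{16S\ell}M .\qquad∎$$

### A.2 Proof of Lemma 4

Let $\varphi(a,b)=a\log(a/b)-a+b$, which is nonnegative, and write $\log_+=\max(\log,0)$. We first check that
$$\varphi(a,b)\le\big(2+\log_+(a/b)\big)\big(\sqrt a-\sqrt b\big)^2. \tag{4}$$
By homogeneity, take $b=1$ and $a=y^2$. The right side minus the left side vanishes at $y=1$. Its derivative is $4(y-1-y\log y)\le0$ for $y<1$, and $4(y-1-\log y)+2(y-1)^2/y\ge0$ for $y>1$. This proves (4).

Points with $P(x)=0$ have $R(x)=0$ and contribute nothing. Where $R\ge P$, we have $P\le R\le Q$, so (4) gives
$$\varphi(R,P)\le(2+\Lambda)\big(\sqrt Q-\sqrt P\big)^2.$$
Where $R<P$, it gives
$$\varphi(R,P)\le2\big(\sqrt R-\sqrt P\big)^2\le4\big(\sqrt Q-\sqrt P\big)^2+4(Q-R).$$
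Summing over $x$ yields $\sum_x\varphi(R,P)\le(\Lambda+4)h^2(Q,P)+4\beta$.

On the other hand, with $z=1-\beta\ge1/2$,
$$\sum_x\varphi(R,P)=z\,D_{\mathsf{KL}}(R/z\,\Vert P)+\varphi(z,1)\ge\tfrac12D_{\mathsf{KL}}(R/z\,\Vert P).$$
Combining the two bounds proves the lemma. ∎
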